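# Product-Form Coverage Bounds for Conformal Prediction in Semi-Functional Partial Linear Regression Under β-Mixing Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider split conformal intervals with buffer gaps and a studentized score in the semi-functional partial linear model, under geometric β-mixing. With $N$ calibration points and estimation error $r$, the model-specific theorem of Allohibi gives a coverage penalty of order $r+\log N/\sqrt N$. The best generic bound, due to Barber and Pananjady, has order $\log N/N$. We show that the effects of estimation and dependence multiply. If the standardized errors are innovations with a locally smooth density, the penalty is $O(r\log^3N/N)$ even when the covariates depend on past responses, and $O(r^2/N)$ when the covariates are exogenous. For kernel estimators, both rates are polynomially smaller than $1/N$. If the errors are dependent through an exogenous hidden state, replacing the ideal score by the estimated one costs $O(r/N)$ instead of $O(r)$. The bounds are two-sided and allow any training rule. The exogenous bounds are sharp, and the bound with feedback is sharp up to logarithms. A minimax bound shows that no other estimator improves the exogenous kernel rate by more than a logarithmic factor.

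**Keywords:** conformal prediction; semi-functional partial linear regression; β-mixing; double robustness; order statistics

**MSC:** 62G15; 62G30; 62M10; 62R10

## 1. Introduction

The semi-functional partial linear model (SFPLM) [1] explains a scalar response by a vector $X_i$ and a curve $W_i$:

$$Y_i=X_i^\top\beta_0+m(W_i)+\sigma(W_i)\eta_i. \tag{1}$$

In forecasting, the curve is often a recent segment of the series itself [2], so past errors can feed into future covariates. Split conformal prediction [3] fits (1) on $n_1$ observations and takes the $k$-th smallest of $N$ further studentized residuals as a threshold. For exchangeable data without ties, the coverage is exactly $k/(N+1)$. We ask how far it can move under dependence.

Allohibi [4, Theorem 1] proved that, with buffer gaps and geometric β-mixing, the coverage is at least $1-\alpha-\Delta_n$. The penalty $\Delta_n$ is a sum of seven terms. The leading ones have orders $r$ and $\log N/\sqrt N$, where $r$ is the uniform error of the fitted mean and scale. Tightening this bound is left open there.

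Other work falls mainly into two groups. The first ignores the accuracy of the fit. Oliveira et al. [5] obtain a penalty of order $N^{-1/2}$ up to logarithms. Barber and Pananjady [6] obtain $\log N/N$, the best rate we know of under geometric mixing. The functional dependence bounds of [7] cover other processes without improving that rate, and [8] compares calibration-conditional coverage with a beta law. The second group compares estimated scores with ideal scores [4,9–11]. There the estimation error enters as a separate summand, even when the ideal scores are independent. For whitened spatial data, [12] bounds the coverage gap through the Kullback–Leibler divergence from an exchangeable law.

Suppose that the $\eta_i$ are independent and identically distributed (i.i.d.). Coverage is then exact if the fit is perfect, and it is also exact if the observations are i.i.d. This suggests a penalty that is a product. Our principal result gives one. Up to smaller remainders,

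$$\Delta_n\lesssim \frac{r\log^3N}{N}\quad\text{with feedback},\qquad \Delta_n\lesssim\frac{r^2}{N}\quad\text{with exogenous covariates}. \tag{2}$$

A qualitative form of this double robustness appears in [9], and product bounds are known for the different problem of covariate shift [13,14]. To our knowledge, (2) is new. Table 1 compares the rates.

**Table 1.** Penalties for the kernel estimators of [4] with smooth i.i.d. innovations and $n_1\asymp N\asymp n$. Here $r_n=(\log n/n)^{s/(2s+q)}$, $s$ is the smoothness and $q$ is the projection dimension.

| Result | Penalty | $s=1$, $q=3$, without logarithms |
|---|---|---|
| Allohibi [4] | $r_n+\log n/\sqrt n$ | $n^{-1/5}$ |
| Barber and Pananjady [6] | $\log n/n$ | $n^{-1}$ |
| Theorem 1(a), feedback allowed | $r_n\log^3n/n$ | $n^{-6/5}$ |
| Theorem 1(b), exogenous covariates | $r_n^2/n$ | $n^{-7/5}$ |

The contributions are as follows.

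(i) We prove a two-sided product bound for the procedure of [4], with an arbitrary training rule.

(ii) For exogenous designs, we reduce the cost of passing from the ideal score to the estimated score by a factor of order at least $N$. The ideal scores may be dependent.

(iii) We give matching lower bounds, up to logarithms, including a minimax bound over training rules.

(iv) With i.i.d. innovations, we show that raising the conformal rank by one gives coverage at least $1-\alpha$ for all large $N$.

The gain over [6] needs conditions on the error law that are not imposed in [4] or [6]. Some such condition is necessary: Theorem 2(b) exhibits a loss of order $1/N$ under the distributional conditions of [4].

Sections 2 and 3 give the setting and the procedure. Section 4 states the results, Section 5 outlines the arguments, and Sections 6 and 7 discuss them. Complete proofs are in the Theoretical Supplement at the end.

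## 2. Model, Notation and Assumptions

### 2.1. Model and Data Structure

Let (1) hold for $i\in\mathbb Z$, with $X_i\in\mathbb R^d$, $W_i$ in a separable Hilbert space, and $\sigma>0$. Put $\mu(x,w)=x^\top\beta_0+m(w)$. We allow an unobserved state $H_i$ in a Polish space, which may be trivial. Write

$$V_i=(X_i,W_i,H_i),\qquad Z_i=(V_i,Y_i),\qquad \mathcal G_i=\sigma(V_i,\ Z_j:j<i).$$

Let $G_i(y)=\mathbb P(\eta_i\le y\mid\mathcal G_i)$ and $G=\mathbb EG_0$. Fix $p=1-\alpha\in(0,1)$, and let $q_*$ be the $p$-quantile of $|\eta_0|$. We assume that the law of $\eta_0$ given $V_0$ has no atoms (see Remark 1).

The norm $\|\cdot\|_{C^j(A)}$ is the largest supremum on $A$ of a function and its first $j$ derivatives, which are required to be continuous.

### 2.2. β-Mixing Dependence

The coefficient $\beta(j)$ is the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge j})$ and the product of its two marginals.

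### 2.3. Assumptions

A *fit* is a pair $f=(\hat\mu,\hat\sigma)$ of measurable functions of $(x,w)$ with $\hat\sigma>0$. The ideal fit is $f^*=(\mu,\sigma)$. Put

$$u=(\hat\mu-\mu)/\sigma,\qquad v=\hat\sigma/\sigma,$$

and let $u_i,v_i$ be their values at $(X_i,W_i)$. A fixed fit is *$r$-accurate* if $\mathbb P(|u_0|+|v_0-1|>r)\le N^{-4}$.

**(B1)** *Mixing.* The sequence $(Z_i)$ is strictly stationary, and $\beta(j)\le B_0\rho^j$ with $\rho\in(0,1)$.

**(B2)** *Accuracy.* The trained fit is $r$-accurate with probability at least $1-\zeta$.

**(B3)** *Local smoothness.* There are $\xi\in(0,q_*)$ and $M<\infty$ such that $\|G_i\|_{C^3(\mathcal T)}\le M$ almost surely, where $\mathcal T=\{y:||y|-q_*|\le\xi\}$. Also $G'(q_*)+G'(-q_*)\ge1/M$.

**(B4)** *Exogeneity.* Given the whole sequence $V=(V_j)$, the $\eta_i$ are independent, and the law of $\eta_i$ depends only on $V_i$. The variable $P_0=G_0(q_*)-G_0(-q_*)$ satisfies $\mathbb E[P_0(1-P_0)]\ge1/M$.

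Condition (B2) only names the quantities $r$ and $\zeta$. We measure the predictability of the error law by

$$\kappa=\operatorname{ess\,sup}\|G_0-G\|_{C^2(\mathcal T)},$$

with $\kappa=\infty$ if (B3) fails. If (B3) holds and $\eta_i$ is independent of $\mathcal G_i$, then $\kappa=0$.

Experiments 1 and 2 of [4] satisfy (B3) and (B4) with $\kappa=0$. Experiment 4 satisfies both with $\kappa>0$, taking $H_i$ to be its hidden Markov chain. Experiment 3 was designed to violate the assumptions of [4].

## 3. Conformal Prediction Procedure

We use the procedure of [4]. The series consists of $n_1$ training points, a gap of length $g$, $N$ calibration points, a second gap of length $g$, and the test point $n+1$.

Any measurable rule produces a fit from the training block. Let $S_{k:N}$ be the $k$-th smallest of the calibration scores

$$S_i=\frac{|Y_i-\hat\mu(X_i,W_i)|}{\hat\sigma(X_i,W_i)}=\frac{|\eta_i-u_i|}{v_i}.$$

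The prediction interval is

$$\widehat C_n(x,w)=\big[\hat\mu(x,w)-S_{k:N}\,\hat\sigma(x,w),\ \hat\mu(x,w)+S_{k:N}\,\hat\sigma(x,w)\big].$$

Throughout, $k$ is an integer with $|k-pN|\le3$. This includes the usual rank $\lceil p(N+1)\rceil$. We write

$$\operatorname{cvg}=\mathbb P\{Y_{n+1}\in\widehat C_n(X_{n+1},W_{n+1})\},$$

and $\operatorname{cvg}^*$ for the same probability when the ideal fit is used.

## 4. Main Theoretical Results

### 4.1. Product-Form Coverage Bound

**Theorem 1.** *Assume (B1) and (B2), and put*

$$R=\beta(g)+\zeta\,\frac{\log N}{N}+N^{-3}.$$

*There are positive constants $C,N_0,r_0$, depending only on $\alpha,B_0,\rho,\xi,M$, such that the following hold for $N\ge N_0$.*

*(a) In general,*

$$\Big|\operatorname{cvg}-\frac{k}{N+1}\Big|\le C\,\frac{\log N}{N}\min\{1,(\kappa+r)\log^2N\}+CR. \tag{3}$$

*(b) If (B3) and (B4) hold and $r\le r_0$, then*

$$|\operatorname{cvg}-\operatorname{cvg}^*|\le C\,\frac{r(\kappa+r)}{N}+CR,\qquad \Big|\operatorname{cvg}^*-\frac{k}{N+1}\Big|\le C\,\frac{\kappa^2}{N}+CR. \tag{4}$$

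With the usual rank, part (b) gives

$$\operatorname{cvg}\ge1-\alpha-C(\kappa+r)^2/N-CR.$$

The training failure probability $\zeta$, a separate summand in [4], is now also multiplied by a small factor.

**Remark 1.** When the minimum in (3) equals one, the bound has the order obtained in [6], and we claim no novelty for that case. Its lower half survives if the scores have atoms. Indeed, with the randomized probability integral transform, the equality $c(f)=\mathbb EU^f_{k:N}$ in Section S7 becomes the inequality $c(f)\ge\mathbb EU^f_{k:N}$.

**Remark 2.** If $\kappa+r$ is below a small constant, part (b) holds at any mixing rate. The leading terms of (4) are then multiplied by $\Lambda_N=1+\sum_{j=1}^{N-1}\beta(j)$, and $\log N/N$ in $R$ is replaced by $\min_{\tau\ge1}\{\tau/N+\beta(\tau)\}$.

### 4.2. Sharpness

**Theorem 2.** *Fix $\alpha$, an integer $q\ge1$ and $s\in(0,1]$. There are positive constants $c,c_0,C,r_1,N_0$ such that the following hold for $N\ge N_0$, with $R'=C\{N^{-2}+\beta(g)\}$. All models below satisfy (B1) and (B3) with fixed constants. They have $\mu=0$, and $W_i$ has $q$ coordinates with a joint density bounded above and below on $[-1,1]^q$. Given $\mathcal G_i$, the error $\eta_i$ is centered and sub-Gaussian with variance one.*

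*(a) There is a model with $\kappa=0$ in which, for each $r\in[0,r_1]$, some fixed $r$-accurate fit has*

$$\operatorname{cvg}-\frac{k}{N+1}\le-\frac{cr}{N}+R'.$$

*(b) For all $\lambda,r\in[0,r_1]$, there are a model satisfying (B4) with $\kappa=c_0\lambda$ and a fixed $r$-accurate fit such that*

$$\operatorname{cvg}-\operatorname{cvg}^*\le-\frac{c\,r(\kappa+r)}{N}+R',\qquad \operatorname{cvg}^*-\frac{k}{N+1}\le-\frac{c\kappa^2}{N}+R'.$$

*(c) Let $\mathcal S$ be the set of functions $\sigma$ with $|\sigma-1|\le r_1$ and $|\sigma(w)-\sigma(w')|\le\|w-w'\|^s$. There is a family of models indexed by $\sigma\in\mathcal S$, satisfying (B4) with $\kappa=0$, with the following property. Every training rule that returns $|\hat\mu|\le r_1$ and $\hat\sigma=\hat\sigma(w)\in[1-r_1,1+r_1]$ has*

$$\sup_{\sigma\in\mathcal S}\Big|\operatorname{cvg}-\frac{k}{N+1}\Big|\ge\frac{c\,n_1^{-2s/(2s+q)}}{N}-R'.$$

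### 4.3. Expected Order Statistics

Theorem 1 rests on two results about uniform variables. Here $J=[p-\varepsilon_0,p+\varepsilon_0]\subset(0,1)$, $\mathrm{id}(t)=t$, and $N$ is sufficiently large. Constants may depend on $J$.

**Theorem 3.** *Let $(U_i)$ be stationary, with uniform marginals and mixing coefficients at most $B_0\rho^j$. Let $\mathcal G_i\supseteq\sigma(U_j:j<i)$, and suppose that $D_i(t)=\mathbb P(U_i\le t\mid\mathcal G_i)-t$ satisfies $\|D_i\|_{C^1(J)}\le\delta$ almost surely. Then*

$$\Big|\mathbb EU_{k:N}-\frac{k}{N+1}\Big|\le C\Big(\frac{\delta\log^3N}{N}+N^{-3}\Big).$$

**Theorem 4.** *Let $(V_i)$ be stationary, with mixing coefficients at most $B_0\rho^j$. Let each of $(U_i)$ and $(U_i^\circ)$ have uniform marginals and be conditionally independent given $V$. Write their conditional distribution functions as $F_i=F(\cdot\mid V_i)$ and $F_i^\circ=F^\circ(\cdot\mid V_i)$. Suppose that*

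$$\|F_i\|_{C^3(J)}\le M,\qquad \|F_i-\mathrm{id}\|_{C^2(J)}\le a,\qquad \mathbb E[F_0(p)(1-F_0(p))]\ge1/M,$$

*that the same bounds hold for $F_i^\circ$, and that $\|F_i-F_i^\circ\|_{C^2(J)}\le b$. Then*

$$|\mathbb EU_{k:N}-\mathbb EU^\circ_{k:N}|\le C(ab/N+N^{-3}).$$

### 4.4. Auxiliary Lemmas

Write $K_m(t)=\sum_{i=1}^m\mathbf 1\{U_i\le t\}$. The first lemma adapts the deletion argument of [6].

**Lemma 1 (Generic bound).** *Let $(U_i)$ be stationary, with uniform marginals and mixing coefficients $\beta(\cdot)$. For integers $1\le j\le m$ and $\tau\ge1$,*

$$|\mathbb EU_{j:m}-j/m|\le2\tau/m+3\beta(\tau).$$

*Consequently, $\int_0^1\mathbb P\{K_m(t)=j\}\,dt\le5\tau/m+6\beta(\tau)$ for every integer $j$.*

For a fixed fit $f$, let $\Phi^f$ be the marginal distribution function of $S_i$. Put $U_i^f=\Phi^f(S_i)$, which is uniform, and $F_i^f(t)=\mathbb P(U_i^f\le t\mid\mathcal G_i)$. A star refers to $f^*$.

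**Lemma 2 (Effect of the fit).** *Under (B3), there are $J$, $r_0>0$ and $C$ such that, if $|u|+|v-1|\le r\le r_0$ everywhere, then almost surely*

$$\|F_i^f\|_{C^3(J)}\le C,\qquad\|F_i^f-F_i^*\|_{C^2(J)}\le Cr,\qquad\|F_i^*-\mathrm{id}\|_{C^2(J)}\le C\kappa.$$

Let $I=[p-\varepsilon,p+\varepsilon]\subset(0,1)$. Call a family $e=(e_1,\dots,e_N)$ in $C^1(I)$ *admissible* if, with $x_i(y)=y+e_i(y)$, we have on $I$

$$\sum_ie_i=0,\qquad 0\le x_i\le1,\qquad \sum_ix_i(1-x_i)\ge N/M.$$

Let $P_e(y)$ be the probability that a sum of independent Bernoulli$(x_i(y))$ variables is less than $k$.

**Lemma 3 (Integrated comparison).** *Let $e$ and $e^\circ$ be admissible. Suppose that $\|e_i\|_{C^1},\|e_i^\circ\|_{C^1}\le a\le M$ and $\|e_i-e_i^\circ\|_{C^1}\le b$ for all $i$. Then, for $h\in C^1(I)$,*

$$\Big|\int_I(P_e-P_{e^\circ})\,h\,dy\Big|\le C\|h\|_{C^1}(ab/N+N^{-3}).$$

### 4.5. Rates for the Kernel Estimators and a Rank Adjustment

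**Corollary 1.** *Take the estimators, gap and assumptions of [4, Theorem 1]. Let $n_1\asymp N\asymp n$, let $m$ and $\sigma^2$ be Hölder of order $s\le1$ in the $q$ projected coordinates, and use a bandwidth of order $(\log n/n)^{1/(2s+q)}$. If (B3) holds with $\kappa=0$, then*

$$\Big|\operatorname{cvg}-\frac{k}{N+1}\Big|=O\Big(\frac{\log^3n}{n}\Big(\frac{\log n}{n}\Big)^{s/(2s+q)}\Big).$$

*If (B4) also holds, the error is $O\big(n^{-1}(\log n/n)^{2s/(2s+q)}\big)$.*

The second rate matches Theorem 2(c) up to a power of $\log n$.

**Corollary 2.** *Assume (B1)–(B3) with $\kappa=0$, $r\log^3N\to0$ and $\zeta\log N\to0$. Take $g=\lceil\log^2N\rceil$ and $k=\lceil(1-\alpha)(N+1)\rceil+1$. Then, for all large $N$,*

$$1-\alpha\le\operatorname{cvg}\le1-\alpha+\frac{3}{N+1}.$$

*Under (B4), the condition on $r$ can be weakened to $r\to0$.*

Neither this gap nor this rank involves an unknown constant.

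## 5. Outline of the Proofs

*Reduction.* The gaps make the three data blocks nearly independent, by the standard argument of [15]. Coverage then becomes the mean of $U^f_{k:N}$. By Lemma 2, the conditional law of $U_i^f$ is within $C(\kappa+r)$ of the uniform law near $p$.

*Feedback.* We compare $K_N(t)$ with a binomial variable by Fourier inversion. At low frequencies we use a telescoping expansion of the kind developed by Tikhomirov [16] and Heinrich [17], keeping a factor $\delta$ in each main term. The leading correction has order $\delta$, up to logarithms, but it cancels on integration over $t$. At high frequencies we combine Lindeberg replacement with Lemma 1.

*Exogenous designs.* Given $V$, the count is a sum of independent Bernoulli variables. Such sums are known to differ from binomial variables only at second order in the heterogeneity [18,19]. Lemma 3 shows that integration over the threshold gains a further factor $1/N$.

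*Lower bounds.* An error density that is flat at its center makes the leading coverage error explicit. The minimax statement then follows by Assouad's method [20].

## 6. Discussion

### 6.1. Relation to Generic Dependent Conformal Theory

Our results do not conflict with the lower bound of [6], which is a worst case over β-mixing sequences. When $\kappa=0$, the scores inherit serial dependence only through the error of the fit. Exogenous covariates transmit it at order $r^2$, since each score in a pair contributes one factor. With feedback, the earlier error can act on the later covariate directly, and only one factor remains.

Theorem 1 uses the training rule only through (B2). It therefore applies to empirical principal components, growing dimensions and data-driven bandwidths whenever an accuracy bound is available.

### 6.2. Limitations

The guarantees are marginal, and the constants and the threshold $N_0$ are not explicit. We do not know how much of the factor $\log^3N$ in (2) is necessary. The lower bounds concern the procedure of Section 3. They do not cover thinning [21], which weakens dependence by discarding most calibration points. In Theorem 2(c) the error is overcoverage, whereas parts (a) and (b) exhibit undercoverage.

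## 7. Conclusions

With smooth i.i.d. innovations, the coverage error of split conformal prediction in the SFPLM is bounded by a product of an estimation term and a dependence term. Its worst-case order is $r^2/N$ for exogenous covariates and, up to logarithms, $r/N$ with feedback. At nonparametric estimation rates, both are eventually smaller than the effect of rounding the conformal rank.

## Theoretical Supplement

### S1. Conventions

The positive constants $c,C$ may change from line to line, and $N$ is sufficiently large. Symbols introduced inside a proof are local to it. Outside Lemma 1, let $\tau=\lceil A_0\log N\rceil$, where $A_0\ge10$ is chosen so that $B_0\rho^\tau\le N^{-10}$. We use three standard facts.

First, for a measurable $\phi$ with values in $[0,1]$,

$$\mathbb P\Big\{\Big|\frac1N\sum_{i=1}^N\phi(Z_i)-\mathbb E\phi(Z_0)\Big|>x\Big\}\le2\tau e^{-Nx^2/\tau}+N\beta(\tau). \tag{S1}$$

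To see this, split the indices into residue classes modulo $\tau$, replace each class by independent copies, and apply Hoeffding's inequality.

Second, if $K,K^\circ\in\{0,\dots,N\}$ have characteristic functions $\varphi,\varphi^\circ$, then summing a geometric series and inverting gives

$$\mathbb P(K\ge k)-\mathbb P(K^\circ\ge k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm i\theta Nt_0}\,\frac{\varphi(\theta)-\varphi^\circ(\theta)}{2\mathrm i\sin(\theta/2)}\,d\theta,\qquad t_0=\frac{k-1/2}{N}. \tag{S2}$$

Third, on sets of functions bounded in $C^3$, composition is bounded in $C^3$ and Lipschitz for the $C^2$ norm. The same is true of inversion when first derivatives are bounded away from zero. This follows from the chain rule and the mean value theorem.

### S2. Proof of Lemma 1

Let $U'$ be an independent uniform variable, so that $\mathbb EU_{j:m}=\mathbb P\{K_m(U')<j\}$. Let $K^{(i)}$ be the count with the indices $l$ satisfying $|l-i|<\tau$ removed. Then $K^{(i)}\le K_m\le K^{(i)}+2\tau$.

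The joint law of $U_i$ and the two retained blocks is within $2\beta(\tau)$ of the product of its three marginals. Restoring the joint law of the two blocks costs at most $\beta(\tau)$. Hence

$$\mathbb EU_{j:m}\le\mathbb P\{K^{(i)}(U')<j\}\le\mathbb P\{K_m(U_i)<j+2\tau\}+3\beta(\tau).$$

At most $j+2\tau$ indices $i$ satisfy the last event. Averaging over $i$ gives the upper bound.

For $K_m^-(t)=\sum_{l\le m}\mathbf 1\{U_l<t\}$, the same argument gives

$$\mathbb EU_{j:m}\ge\mathbb P\{K_m^-(U_i)<j-2\tau\}-3\beta(\tau).$$

At least $j-2\tau$ indices satisfy this event, which gives the lower bound.

For $0\le j\le m$, the integral in the lemma equals $\mathbb E(U_{j+1:m}-U_{j:m})$, with $U_{0:m}=0$ and $U_{m+1:m}=1$. For other $j$ it vanishes. ∎

### S3. Proof of Lemma 2

The conditional distribution function of $S_i$ is

$$\Phi_i^f(y)=G_i(u_i+yv_i)-G_i(u_i-yv_i).$$

For $|y-q_*|\le\xi/2$ and small $r_0$, both arguments lie in $\mathcal T$. On this interval, (B3) gives

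$$\|\Phi_i^f\|_{C^3}\le C,\qquad\|\Phi_i^f-\Phi_i^*\|_{C^2}\le Cr,\qquad\|\Phi_i^*-\Phi^*\|_{C^2}\le2\kappa.$$

The first two bounds pass to $\Phi^f=\mathbb E\Phi_i^f$. We have $\Phi^*(q_*)=p$ and $(\Phi^*)'(q_*)\ge1/M$. After shrinking the interval and $r_0$, it follows that $(\Phi^f)'\ge1/(2M)$ there and that the image of the interval contains a fixed $J$. On $J$,

$$F_i^f=\Phi_i^f\circ(\Phi^f)^{-1},\qquad F_i^*-\mathrm{id}=(\Phi_i^*-\Phi^*)\circ(\Phi^*)^{-1}.$$

The third fact of Section S1 completes the proof. ∎

### S4. Proof of Lemma 3

For $x\in[0,1]$ and complex $|\theta|\le1/2$, let

$$\ell(x,\theta)=\log\{1+x(e^{\mathrm i\theta}-1)\}-\mathrm i\theta x.$$

Uniformly in $x$, we have $\ell=-x(1-x)\theta^2/2+O(|\theta|^3)$ and $|\partial_x^j\ell|\le C|\theta|^2$ for $j\le3$.

Put $L(y,\theta)=\sum_i\ell(y+e_i(y),\theta)$, and define $L^\circ$ in the same way. Take a small constant $\theta_1$. On the rectangle $|\operatorname{Re}\theta|\le\theta_1$, $|\operatorname{Im}\theta|\le N^{-1/2}$, admissibility gives

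$$\operatorname{Re}L,\ \operatorname{Re}L^\circ\le C-cN|\theta|^2,\qquad|\partial_yL|+|\partial_yL^\circ|\le CN|\theta|^2.$$

Since $\sum_i(e_i-e_i^\circ)=0$,

$$L-L^\circ=\sum_i(e_i-e_i^\circ)\int_0^1\big[\partial_x\ell(y+te_i+(1-t)e_i^\circ,\theta)-\partial_x\ell(y,\theta)\big]\,dt.$$

The bracket and its $y$-derivative are $O(a|\theta|^2)$. Therefore

$$|L-L^\circ|+|\partial_y(L-L^\circ)|\le CabN|\theta|^2.$$

It follows that

$$A(y,\theta)=\frac{h(y)\,(e^{L}-e^{L^\circ})}{2\mathrm i\sin(\theta/2)\cdot\mathrm i\theta N}$$

and $\partial_yA$ are analytic in $\theta$ on the rectangle, and that

$$|A|+|\partial_yA|\le Cab\,\|h\|_{C^1}e^{-cN|\theta|^2}. \tag{S3}$$

For real $\theta_1\le|\theta|\le\pi$, the characteristic function of either Bernoulli sum has modulus at most $\exp\{-(1-\cos\theta)N/M\}\le e^{-cN}$. Thus (S2) gives

$$h\,(P_{e^\circ}-P_e)=\frac1{2\pi}\int_{-\theta_1}^{\theta_1}A(y,\theta)\,\partial_ye^{\mathrm i\theta N(y-t_0)}\,d\theta+O(\|h\|_{C^1}e^{-cN}).$$

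Integrate over $y\in I$ by parts. This leaves integrals $\int A_1e^{\mathrm i\theta N(y-t_0)}d\theta$, with $A_1=A$ at the endpoints of $I$ and $A_1=\partial_yA$ inside. Move the contour to $\operatorname{Im}\theta=N^{-1/2}\operatorname{sign}(y-t_0)$. By (S3), each such integral is at most

$$Cab\,\|h\|_{C^1}\big(N^{-1/2}e^{-\sqrt N|y-t_0|}+e^{-cN}\big).$$

The integral of this bound over $I$ and its values at the endpoints are at most $Cab\,\|h\|_{C^1}/N$. ∎

### S5. Proof of Theorem 3

If $\delta\tau^2>1$, Lemma 1 suffices. Assume therefore that $\delta\tau^2\le1$.

**Step 1: Localization.** Let $\Delta(t)=\mathbb P\{K_N(t)\ge k\}-\mathbb P\{\operatorname{Bin}(N,t)\ge k\}$. Then

$$\mathbb EU_{k:N}-\frac{k}{N+1}=-\int_0^1\Delta(t)\,dt.$$

Put $w=\tau/\sqrt N$ and $\mathcal W=[t_0-w,t_0+w]\subset J$. By (S1), $|\Delta(t)|\le N^{-3}$ outside $\mathcal W$.

For $t\in\mathcal W$, let $\varphi=\mathbb Ee^{\mathrm i\theta K_N(t)}$ and $\psi=1+t(e^{\mathrm i\theta}-1)$. Then $|\psi|\le e^{-c\theta^2}$ for $|\theta|\le\pi$.

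Let $\theta_0=c_1/\tau$, with $c_1$ a small constant. Take a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Inserting $\chi(\theta/\theta_0)$ and $1-\chi(\theta/\theta_0)$ in (S2) splits $\Delta$ as $\Delta^{\rm lo}+\Delta^{\rm hi}$.

**Step 2: The characteristic function for $|\theta|\le\theta_0$.** Write $\bar I_i=\mathbf 1\{U_i\le t\}-t$ and $z=(e^{\mathrm i\theta}-1)/\psi$. Then

$$e^{\mathrm i\theta\mathbf 1\{U_i\le t\}}=\psi(1+z\bar I_i),\qquad z=\mathrm i\theta+O(\theta^2).$$

For a nonempty finite set $S$, conditioning on $\mathcal G_{\max S}$ gives

$$\Big|\mathbb E\prod_{i\in S}\bar I_i\Big|\le\delta. \tag{S4}$$

The expectation is zero if $|S|=1$.

Split $\{1,\dots,N\}$ into $B\le N/\tau$ consecutive blocks with lengths in $[\tau,2\tau]$. Define

$$a_j=\prod_{i\in\text{block }j}(1+z\bar I_i)-1,\qquad\Pi_m=\prod_{j\le m}(1+a_j),\qquad\Pi_0=\Pi_{-1}=1.$$

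Then $|a_j|\le C\tau|\theta|\le1/4$ and $\varphi=\psi^N\mathbb E\Pi_B$. The number $\lambda_m=|\Pi_m|^{-1}$ is deterministic, with $\lambda_m\le|\psi|^\tau\lambda_{m-1}$ for $m\ge1$ and $\lambda_B=|\psi|^N$. Repeated use of $\Pi_j=\Pi_{j-1}+a_j\Pi_{j-1}$ gives

$$\Pi_m=\Pi_{m-1}+\sum_{l=1}^m a_m\cdots a_{m-l+1}\,\Pi_{m-l-1}. \tag{S5}$$

Let $c_{m,l}=\mathbb E(a_m\cdots a_{m-l+1})$. Expanding in $z$ and using (S4), we get $|c_{m,1}|\le C\delta\tau^2\theta^2$ and $|c_{m,l}|\le\delta(C\tau|\theta|)^l$. Hence

$$\varsigma:=\max_m\sum_l2^l|c_{m,l}|\le C\delta\tau^2\theta^2\le1/4.$$

Define $x_{-1}=x_0=1$ and $x_m=x_{m-1}+\sum_{l=1}^mc_{m,l}x_{m-l-1}$.

In each summand of (S5), the factor $\Pi_{m-l-1}$ is either constant or separated from the others by a whole block. Factoring the expectations therefore costs at most $C\beta(\tau)\tau|\theta|/\lambda_m$ in total. So $d_m=\lambda_m|\mathbb E\Pi_m-x_m|$ satisfies

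$$d_m\le|\psi|^\tau(1+\varsigma)\max_{j<m}d_j+C\beta(\tau)\tau|\theta|.$$

Since $\delta\tau\le1/\tau$, we have $|\psi|^\tau(1+\varsigma)\le\exp(-c\tau\theta^2+C\delta\tau^2\theta^2)\le1$. Consequently,

$$|\varphi-\psi^Nx_B|\le CN\beta(\tau)|\theta|. \tag{S6}$$

We next show by induction that $|x_m/x_{m-1}-1|\le\varsigma$. If this holds for all earlier indices, then $|x_{m-l-1}/x_{m-1}|\le2^l$, and the recursion gives the claim for $m$. Moreover,

$$|x_{m-l-1}/x_{m-1}-1|\le(1-\varsigma)^{-l}-1\le2^l\varsigma.$$

Thus $x_m/x_{m-1}=1+\sum_lc_{m,l}+O(\varsigma^2)$, and

$$x_B=\exp\Big\{\sum_{m,l}c_{m,l}+O(B\varsigma^2)\Big\}.$$

In this sum, the terms of degree one in $z$ vanish. By (S4), those of degree at least three total $O(N\delta\tau^2|\theta|^3)$, a bound that also covers $B\varsigma^2$. Those of degree two total $Nz^2\nu(t)/2$, where

$$\nu(t)=\frac2N\sum\mathbb E[\bar I_i(t)D_j(t)]$$

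and the sum runs over pairs $i<j$ in equal or adjacent blocks. Since $\mathbb E|\bar I_i(t)-\bar I_i(t')|\le2|t-t'|$, both $|\nu|$ and the Lipschitz constant of $\nu$ are at most $C\delta\tau$. We conclude that

$$x_B=\exp\{-N\theta^2\nu(t_0)/2+\varrho_1\},\qquad|\varrho_1|\le C\delta\tau N\theta^2(\tau|\theta|+w).$$

**Step 3: Low frequencies.** Taylor expansion gives

$$\psi^N=\exp\{\mathrm i\theta Nt-N\theta^2t_0(1-t_0)/2+\varrho_2\},\qquad|\varrho_2|\le CN\theta^2(|\theta|+w).$$

The quantities $\varrho_1$, $\varrho_2$ and $N\theta^2\nu(t_0)$ are all $o(1)N\theta^2$, uniformly. Define the even function

$$Q(\theta)=e^{-N\theta^2t_0(1-t_0)/2}\big(e^{-N\theta^2\nu(t_0)/2}-1\big).$$

Then

$$\begin{aligned}|\psi^N(x_B-1)-e^{\mathrm i\theta Nt}Q(\theta)|&\le Ce^{-cN\theta^2}\big(|\varrho_1|+|\varrho_2|N\theta^2|\nu(t_0)|\big)\\&\le C\delta\tau N\theta^2(\tau|\theta|+w)e^{-cN\theta^2}.\end{aligned}$$

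The term containing $Q$ contributes exactly zero to $\int_{\mathcal W}\Delta^{\rm lo}dt$. Indeed, $Q$, $\chi$ and $\int_{\mathcal W}e^{\mathrm i\theta N(t-t_0)}dt$ are even in $\theta$, while $\sin(\theta/2)$ is odd.

Dividing the last error bound by $|\theta|$ and integrating in $\theta$ gives at most $C\delta\tau^2/\sqrt N$. Since $\mathcal W$ has length $2\tau/\sqrt N$, this and (S6) yield

$$\Big|\int_{\mathcal W}\Delta^{\rm lo}(t)\,dt\Big|\le C\delta\tau^3/N+N^{-3}.$$

**Step 4: High frequencies.** Conditioning on $\mathcal G_i$ gives

$$\mathbb Ee^{\mathrm i\theta K_i}=\psi\,\mathbb Ee^{\mathrm i\theta K_{i-1}}+(e^{\mathrm i\theta}-1)\,\mathbb E[D_ie^{\mathrm i\theta K_{i-1}}].$$

Iterating and substituting in (S2), we obtain

$$\Delta^{\rm hi}(t)=\sum_{m=0}^{N-1}\mathbb E\big[D_{N-m}(t)\,b_m(k-1-K_{N-m-1}(t),\,t)\big],$$

where

$$b_m(j,t)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm i\theta j}\psi^m\{1-\chi(\theta/\theta_0)\}\,d\theta.$$

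For $m>N^{1/4}$, we have $|b_m|\le e^{-cm/\tau^2}\le N^{-10}$.

For $m\le N^{1/4}$, put $j_m=\lfloor mt_0\rfloor$, so that $|mt-j_m|\le2$ on $\mathcal W$. The first two $\theta$-derivatives of $e^{-\mathrm i\theta t}\psi$ are bounded by $|\theta|$ and $1$. Hence

$$|\partial_\theta^l(e^{-\mathrm i\theta j_m}\psi^m)|\le C(1+m)^{l/2}e^{-cm\theta^2},\qquad l=0,1,2.$$

The function $\Gamma=e^{-\mathrm i\theta j_m}\psi^m\{1-\chi(\theta/\theta_0)\}$ is smooth on the circle, and

$$\int|\Gamma|\le C(1+m)^{-1/2}e^{-cm/\tau^2},\qquad\int|\Gamma''|\le C\tau e^{-cm/\tau^2}.$$

Bounding its Fourier coefficients directly, and also after two integrations by parts, gives

$$\sup_{t\in\mathcal W}|b_m(j,t)|\le\bar b_m(j):=Ce^{-cm/\tau^2}\min\Big\{(1+m)^{-1/2},\ \frac{\tau}{(j-j_m)^2}\Big\}.$$

Therefore

$$\sum_{m,j}\bar b_m(j)\le C\tau^{1/2}\sum_{m\ge0}(1+m)^{-1/4}e^{-cm/\tau^2}\le C\tau^2.$$

By the second part of Lemma 1,

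$$\begin{aligned}\int_{\mathcal W}|\Delta^{\rm hi}|\,dt&\le\delta\sum_{m\le N^{1/4}}\sum_j\bar b_m(j)\int_0^1\mathbb P\{K_{N-m-1}(t)=k-1-j\}\,dt+N^{-3}\\&\le C\delta\tau^3/N+N^{-3}.\end{aligned}$$

Steps 1, 3 and 4 prove the theorem. ∎

### S6. Proof of Theorem 4

We may assume $a,b\le C$. Choose $\varepsilon\le\varepsilon_0/2$ so that $\mathbb E[F_0(1-F_0)]\ge1/(2M)$ on $J'=[p-2\varepsilon,p+2\varepsilon]$, and likewise for $F_0^\circ$. Put

$$I=[p-\varepsilon,p+\varepsilon],\qquad\bar F=\frac1N\sum_{i=1}^NF_i,\qquad\bar D=\bar F-\mathrm{id}.$$

A superscript $\circ$ denotes the corresponding object for the second sequence.

**Step 1: A regular event.** Let $\Omega$ be the event that, on $J'$ and for both sequences,

$$|\bar D|\le\varepsilon,\qquad|\bar D'|\le\frac12,\qquad\frac1N\sum_iF_i(1-F_i)\ge\frac1{4M}.$$

These functions are uniformly Lipschitz, and $\mathbb E\bar D=\mathbb E\bar D'=0$. Applying (S1) on a fixed finite grid gives $\mathbb P(\Omega^c)\le CN^{-3}$.

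On $\Omega$, the inverse $T=\bar F^{-1}$ maps $I$ into $J'$, with $\|T\|_{C^3}\le C$ and $\|T-T^\circ\|_{C^2}\le Cb$. The functions $e_i=(F_i-\bar F)\circ T$ satisfy $y+e_i(y)=F_i(T(y))$. They form an admissible family, after enlarging $M$, and

$$\|e_i\|_{C^1},\ \|e_i^\circ\|_{C^1}\le Ca,\qquad\|e_i-e_i^\circ\|_{C^1}\le Cb.$$

**Step 2: Conditional means.** Substitute $t=T(y)$ in $\int_0^1\mathbb P\{K_N(t)<k\mid V\}\,dt$, and use Hoeffding's inequality outside $T(I)$. On $\Omega$, this gives

$$\mathbb E(U_{k:N}\mid V)=T(p-\varepsilon)+\int_IP_e\,T'\,dy+O(e^{-cN}).$$

Let $P_{\rm bin}(y)=\mathbb P\{\operatorname{Bin}(N,y)<k\}$, the survival function of the Beta$(k,N+1-k)$ law. Let $\nu$ be that law after clipping to $I$. Then $T(p-\varepsilon)+\int_IP_{\rm bin}T'\,dy=\int T\,d\nu$. Therefore

$$\begin{aligned}\mathbb E(U_{k:N}-U^\circ_{k:N}\mid V)={}&\int(T-T^\circ)\,d\nu+\int_I(P_e-P_{e^\circ})T'\,dy\\&+\int_I(P_{e^\circ}-P_{\rm bin})(T-T^\circ)'\,dy+O(e^{-cN}).\end{aligned}$$

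Apply Lemma 3 to the pairs $(e,e^\circ)$ and $(e^\circ,0)$. The second integral is $O(ab/N+N^{-3})$, and the third is $O(a^2b/N+N^{-3})$.

**Step 3: The inverse functions.** Let $E=\bar D-\bar D^\circ$. Since $T(y)=y-\bar D(T(y))$,

$$T(y)-T^\circ(y)=-E(y)-\{E(T(y))-E(y)\}-\{\bar D^\circ(T(y))-\bar D^\circ(T^\circ(y))\}.$$

Also $|T(y)-y|\le\|\bar D\|_\infty$ and $|T-T^\circ|\le2\|E\|_\infty$, with norms taken on $J'$. Hence, on $\Omega$,

$$|T(y)-T^\circ(y)+E(y)|\le2\big(\|\bar D\|_{C^1}+\|\bar D^\circ\|_{C^1}\big)\|E\|_{C^1}. \tag{S7}$$

The variable $E(y)$ is bounded and centered, so its expectation over $\Omega$ is $O(N^{-3})$.

A centered function of $V_i$ bounded by $a$ has lag-$j$ covariance at most $2a^2\beta(j)$ in absolute value. Combine this with the Sobolev inequality $\|\phi\|_{C^1}^2\le C\sum_{l=0}^2\int_{J'}|\phi^{(l)}|^2$ to obtain

$$\mathbb E\|\bar D\|_{C^1}^2+\mathbb E\|\bar D^\circ\|_{C^1}^2\le\frac{Ca^2\Lambda_N}{N},\qquad\mathbb E\|E\|_{C^1}^2\le\frac{Cb^2\Lambda_N}{N}.$$

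By Cauchy–Schwarz, the right side of (S7) has mean at most $Cab\Lambda_N/N$. Under geometric mixing, $\Lambda_N\le C$. The event $\Omega^c$ contributes $O(N^{-3})$. ∎

### S7. Proofs of Theorem 1, Remark 2 and the Corollaries

*Theorem 1.* The joint law of the training block, calibration block and test point is within $2\beta(g)$ of the product of their laws. Under the product law, a fixed fit $f$ has coverage

$$c(f)=\mathbb E\,\Phi^f(S_{k:N})=\mathbb EU^f_{k:N}.$$

Writing $\hat f$ for the trained fit, we have

$$|\operatorname{cvg}-\mathbb Ec(\hat f)|\le2\beta(g),\qquad|\operatorname{cvg}^*-c(f^*)|\le2\beta(g). \tag{S8}$$

Lemma 1 gives $|c(f)-k/(N+1)|\le C\log N/N$ for every $f$. This proves (3) when the minimum is one, which includes the cases $\kappa=\infty$ and $r>r_0$. It also shows that fits which are not $r$-accurate contribute at most $C\zeta\log N/N$ to (3) and (4).

Now let $f$ be $r$-accurate with $r\le r_0$. Replace $f$ by $f^*$ on the set where $|u|+|v-1|>r$. This changes $c(f)$ by at most $(N+1)N^{-4}$, and Lemma 2 applies to the modified fit. Theorem 3 with $\delta=C(\kappa+r)$ proves part (a).

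Under (B4), the $U_i^f$ are independent given $V$, and $F_i^f$ is a function of $V_i$. Since $F_0^*(p)=P_0$, Lemma 2 gives $\mathbb E[F_0^f(p)(1-F_0^f(p))]\ge1/(2M)$ for small $r_0$.

Apply Theorem 4 to $(U^f,U^*)$ with $a=C(\kappa+r)$ and $b=Cr$. Apply it again to $U^*$ and an i.i.d. uniform sequence, with $a=b=C\kappa$. Together with (S8), this proves part (b). ∎

*Remark 2.* If $a$ is below a small constant, the event $\Omega$ in Section S6 holds almost surely. Mixing then enters that proof only through $\Lambda_N$. For inaccurate fits, use Lemma 1 with the best $\tau$. ∎

*Corollary 1.* We use the high probability forms of [4, Theorems 3 and 4], together with condition (A10) there. At the stated bandwidth they give, with probability $1-O(1/n)$,

$$\|\hat\beta-\beta_0\|\le C\sqrt{\log n/n},\qquad\sup|\hat m-m|+\sup|\hat\sigma-\sigma|\le Cr_n.$$

The suprema are over the support of $W_0$, and $\hat\sigma$ is the truncated estimator of [4].

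The assumptions of [4] also bound $\sigma$ below and make $X_0$ sub-exponential, so $\mathbb P(\|X_0\|>C\log n)\le N^{-4}$. Since $(\log n)^{3/2}/\sqrt n=o(r_n)$, condition (B2) holds with $r=Cr_n$ and $\zeta=O(1/n)$.

The gap of [4] has $\beta(g)=O(n^{-3})$. Thus $R=O(n^{-2}\log n)=O(r_n^2/n)$, and Theorem 1 applies. ∎

*Corollary 2.* Theorem 1 gives $\operatorname{cvg}=k/(N+1)+o(1/N)$, and $1\le k-p(N+1)<2$. ∎

### S8. Proof of Theorem 2

**Step 1: The models.** Let $\gamma$ be the density proportional to $\exp\{-A(|y|-1)_+^2\}$, rescaled to have variance one. It equals a constant $\gamma_0$ on an interval $[-b,b]$. Choose $A$ so large that $\pi_b=2b\gamma_0\in(p,1)$.

Let $h$ be even, bounded and compactly supported, with $h=\gamma_0$ on $[-b,b]$ and $\int h=\int y^2h=0$.

Identify $W_i$ with its coordinate vector $\omega_i\in[-1,1]^q$ in a fixed orthonormal system, and write $\omega_{i1}$ for the first coordinate. Let the $X_i$ be bounded, i.i.d. and independent of everything else. Given $\mathcal G_i$, let $\eta_i$ have density $\gamma+\lambda\omega_{i1}h$. For small $\lambda$, this is a centered sub-Gaussian density with variance one. We use three designs.

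- *Design (a).* Take $\lambda=0$. The coordinate $\omega_{i+1,1}$ is uniform on $[-1,0]$ if $|\eta_i|\le b$, and uniform on $[0,1]$ otherwise. The other coordinates are independent and uniform.
- *Design (b).* The sequence $(\omega_i)$ is an exogenous stationary Markov chain. With probability $1/2$ we set $\omega_{i+1}=-\omega_i$, and otherwise we draw a fresh uniform point.
- *Design (c).* Take $\lambda=0$ and the same chain, with $\omega_{i+1}=\omega_i$ in place of $\omega_{i+1}=-\omega_i$.

The first process is 1-dependent, and the other two have $\beta(j)\le2^{-j}$. In each design $q_*=p/(2\gamma_0)<b$, and $G_i(y)-G(y)=\lambda\omega_{i1}\gamma_0y$ on $[-b,b]$. Thus (B3) holds with $\kappa=c_0\lambda$. Designs (b) and (c) also satisfy (B4).

**Step 2: A formula for the coverage.** Fix $y_0\in(q_*,b)$ and a fit with $|u|+|v-1|\le4r_1$. For small $r_1$, the interval $[u_i-y_0v_i,\,u_i+y_0v_i]$ lies in $(-b,b)$. With $\nu_i=v_i(1+\lambda\omega_{i1})$, it follows that

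$$\mathbb P(S_i\le y\mid\mathcal G_i)=2\gamma_0\nu_iy,\qquad0\le y\le y_0.$$

Let $I_i=\mathbf 1\{S_i\le y_0\}$, $K=\sum_{i=1}^NI_i$ and $\pi_0=\mathbb EI_0$. For small $r_1$, we have $\pi_0\ge p+c$. So $\mathbb P(K<k)\le N^{-3}$ by (S1).

Condition on all covariates, all indicators $\mathbf 1\{|\eta_i|\le b\}$ and all $I_i$. The covariates depend on past errors at most through the first family of indicators. Hence the $U_i^f$ with $I_i=1$ are conditionally i.i.d. uniform on $[0,\pi_0]$, and

$$c(f)=\mathbb E\Big[\frac{\pi_0k}{K+1};\ K\ge k\Big]+O(N^{-3}).$$

Put $\bar K=K-N\pi_0$ and $L=N\pi_0+1$. Then

$$\frac1{K+1}=\frac1L-\frac{\bar K}{L^2}+\frac{\bar K^2}{L^3}-\frac{\bar K^3}{L^4}+\frac{\bar K^4}{L^4(K+1)}.$$

Geometric mixing gives the standard bounds $|\mathbb E\bar K^3|\le CN$ and $\mathbb E\bar K^4\le CN^2$, by splitting each mixed moment at its largest time gap. Therefore

$$c(f)=\pi_0k\{L^{-1}+L^{-3}\operatorname{Var}K\}+O(N^{-2}).$$

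The same expansion holds for i.i.d. uniform variables. In that case the left side is $k/(N+1)$ and the variance is $N\pi_0(1-\pi_0)$. Subtracting gives

$$c(f)-\frac{k}{N+1}=\frac{2p}{N}\,\Theta+O(N^{-2}),\qquad\Theta=\frac1{\pi_0^2}\sum_{j\ge1}\operatorname{Cov}(I_0,I_j), \tag{S9}$$

uniformly over these fits. In designs (b) and (c), conditional independence gives

$$\Theta=\sum_{j\ge1}\frac{\operatorname{Cov}(\nu_0,\nu_j)}{(\mathbb E\nu_0)^2}.$$

**Step 3: Parts (a) and (b).** Take $\sigma=1$, $\hat\mu=0$ and $\hat\sigma(W_i)=1+r\omega_{i1}$.

In design (a), only the lag $j=1$ contributes. The event $I_0=1$ implies $|\eta_0|\le b$. So the first coordinate of $\omega_1$ has conditional mean $-1/2$ on this event, while its unconditional mean is $1/2-\pi_b$. Hence

$$\Theta=\frac{\operatorname{Cov}(I_0,\nu_1)}{\pi_0\,\mathbb E\nu_0}=-\frac{r(1-\pi_b)}{\mathbb E\nu_0}.$$

With (S8) and (S9), this proves part (a).

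In design (b), $\nu_i=1+(r+\lambda)\omega_{i1}+r\lambda\omega_{i1}^2$. Odd functions of $\omega_i$ have autocorrelations $(-1/2)^j$, even functions have autocorrelations $2^{-j}$, and the two kinds are uncorrelated. Thus

$$\Theta(r,\lambda)=\frac{-(r+\lambda)^2/9+4r^2\lambda^2/45}{(1+r\lambda/3)^2}.$$

We have $\Theta(0,\lambda)=-\lambda^2/9$. For small $r_1$,

$$\Theta(r,\lambda)-\Theta(0,\lambda)=-\frac{r(r+2\lambda)}9+O\big(r\lambda(r+\lambda)^2\big)\le-\frac{r(r+\lambda)}{10}.$$

This proves part (b).

**Step 4: Part (c).** For $r_1\le1/4$, every permitted fit has $|u|+|v-1|\le4r_1$. In design (c),

$$\Theta=\frac{\operatorname{Var}(v_0)}{(\mathbb Ev_0)^2}\ge c\operatorname{Var}\{\log\hat\sigma(W_0)-\log\sigma(W_0)\},$$

where the variances are taken with the fit held fixed.

Partition the cube into equal cells $Q_j$ of side $\ell\asymp n_1^{-1/(2s+q)}$. Let $\phi_j$ be a fixed nonzero Lipschitz bump, rescaled to have support in the interior of $Q_j$. For binary vectors $\vartheta$, put

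$$\sigma_\vartheta=\exp\Big(c_1\ell^s\sum_j\vartheta_j\phi_j\Big).$$

These functions belong to $\mathcal S$ if $c_1$ is small. The variance above is at least $\sum_j\mathcal L_j(\vartheta_j)$, where

$$\mathcal L_j(\vartheta_j)=\mathbb P(\omega_0\in Q_j)\operatorname{Var}(\log\hat\sigma-\log\sigma_\vartheta\mid\omega_0\in Q_j).$$

The triangle inequality gives $\mathcal L_j(0)+\mathcal L_j(1)\ge c\,c_1^2\ell^{2s+q}$ for every fit.

The scale family generated by $\gamma$ has finite Fisher information. Its squared Hellinger distance between scales $\sigma$ and $\sigma'$ is therefore at most $C\log^2(\sigma/\sigma')$. The covariate law does not depend on $\vartheta$, and the responses are independent given the covariates. So two training laws whose indices differ in one coordinate have squared Hellinger distance at most $Cc_1^2n_1\ell^{2s+q}$. For small $c_1$, their total variation distance is at most $1/2$.

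It follows that the average over $\vartheta$ of $\mathbb E_\vartheta\mathcal L_j(\vartheta_j)$ is at least $c\ell^{2s+q}$. There are of order $\ell^{-q}$ cells, so

$$\sup_\vartheta\mathbb E_\vartheta\Theta\ge c\ell^{2s}\ge c\,n_1^{-2s/(2s+q)}.$$

Equations (S8) and (S9) complete the proof. ∎
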